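# The price of monotonicity in dating the first relevant deviation of a time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the mean of a time series moves away from a benchmark, one often wants to know the first time at which the deviation reaches a threshold of practical significance. The available estimators of this time depend on a window length, which has to be short for jumps and long for gradual changes. We ask whether this conflict belongs to the problem or to the methods.

We show that it is the price of *monotonicity*, the requirement that increasing an observation never postpones the reported date. For monotone rules and independent errors we determine the optimal trade-off, including its constant, both in real time and in retrospect. The lower bounds hold at each fixed mean function, and the error distribution enters only through the monotone projection of its score. Without monotonicity the conflict disappears: a single rule attains the minimax rate for every order of change, which is polynomially faster.

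## 1 Introduction

Dating a change is a basic task of change point analysis (see Horváth and Rice, 2024). We study it in the model

$$X_i=\mu(i/n)+\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

with centered errors and an unknown mean function $\mu$. For gradually varying means, much of the literature estimates the point where $\mu$ stops being constant (Mallik et al., 2013; Vogt and Dette, 2015; Hušková et al., 2026). In climatology or quality control another point is often of more interest. This is the first time $t^*$ at which the deviation of $\mu$ from its average $\mu_0^{t_0}$ over a reference period $[0,t_0]$ reaches a threshold $\Delta>0$.

Bücher et al. (2021) estimated $t^*$ by thresholding a local linear smoother, and Bastian and Dette (2024) treated functional data. The closest work to ours is Bastian and Dette (2025), whose estimator scans all windows of at least $c_n$ observations. They obtain the error bounds

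$$O_{\mathbb P}\Big(\frac{c_n}{n}\Big)\qquad\text{and}\qquad O_{\mathbb P}\Big(\Big(\frac{\log n}{\sqrt{c_n}}\Big)^{1/\kappa}\Big). \tag{1.2}$$

The first holds at a jump, and the second when the distance to the threshold decays like $(t^*-t)^\kappa$. As they point out, the two bounds call for opposite choices of $c_n$. To our knowledge, it has not been asked whether some conflict of this kind is unavoidable.

The answer depends on a property that is usually taken for granted. For upward deviations, increasing $\mu$ after $t_0$ can only decrease $t^*$, and one expects an estimator to respond to the data in the same way. One-sided Shewhart, moving average and CUSUM charts are monotone in this sense. So is the upward part of the estimator of Bastian and Dette (2025) when the variance is known.

**Our contribution** is to show that monotonicity causes the conflict, and to compute its cost exactly. The best possible errors at a gradual change of order $\kappa$ are as follows.

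| Additional requirement | Monotone rules | All rules |
|---|---|---|
| report jumps in real time within $D_n$ observations | $(\log n/D_n)^{1/(2\kappa)}$ | $n^{-1/(2\kappa+1)}$ |
| date peaks of order $\beta<\kappa$ accurately in retrospect | $(\log n/n)^{\beta/(\kappa(2\beta+1))}$ | $n^{-1/(2\kappa+1)}$ |

In the first row, $D_n$ grows faster than $\log n$ and polynomially slower than $n^{2\kappa/(2\kappa+1)}$. Theorems 2.2 and 3.1 give the monotone column with exact constants. Theorems 4.1 and 4.2 give the last column for all $\kappa$ at once, and allow dependent errors.

In one-parameter families with monotone likelihood ratio, monotone procedures lose nothing (Karlin and Rubin, 1956). Monotone tests with several parameters go back to Lehmann (1952). Our mechanism resembles that of semirandom models, in which seemingly helpful changes of the data make a problem harder (Moitra et al., 2016). The mixtures of disjoint perturbations in our lower bounds and the kernel in Section 3 come from sharp sup-norm theory (Korostelev, 1993; Dümbgen and Spokoiny, 2001). The information number in our constants is the antitonic information of Feng et al. (2024), who found it in convex $M$-estimation. The comparison of two resolutions in Section 4 is related to the vernier of Singh et al. (2009) for density level sets.

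In summary, no monotone real-time rule improves the trade-off (1.2) by more than a logarithmic factor, while a non-monotone one removes it. All results are asymptotic, and we do not study finite sample performance.

## 2 Monotone detection in real time

We consider upward deviations; Remark 4.3 treats both directions. Let $\mu$ be bounded, $0<t_0<1$, $k_0=\lfloor nt_0\rfloor$ and $\hat\mu_0=k_0^{-1}\sum_{i\le k_0}X_i$. Define the *gap* by $g(t)=\Delta$ for all real $t\le t_0$ and by $g(t)=\Delta-\mu(t)+\mu_0^{t_0}$ on $(t_0,1]$. Then

$$t^*=\inf\{t: g(t)\le 0\}.$$

We speak of a *gradual change of order* $\kappa>0$ if $t^*\in(t_0,1)$ and

$$\lim_{x\downarrow0}\frac{g(t^*-x)}{x^\kappa}=c_\kappa\in(0,\infty),\qquad \inf_{t\le t^*-x}g(t)>0\quad\text{for all }x>0. \tag{2.1}$$

The limit is condition (3.3) of Bastian and Dette (2025).

**Assumption 2.1.**

(A1) The errors are i.i.d. and centered, with finite variance $\sigma^2$ and a positive density $f$. The ratios $\Lambda_v=f(\cdot-v)/f$ satisfy $(\Lambda_v-1)/v\to\ell$ in $L^2(f)$ as $v\to0$.

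(A2) The function $\mu$ is nonnegative, vanishes on $[0,t_0]$ and satisfies (2.1).

Assumption (A1) holds with $\ell=-f'/f$ for normal errors. Given a finite variance, it also holds whenever $\log f$ is Lipschitz, as for Laplace, logistic and Student errors.

Write $\langle\cdot,\cdot\rangle$ for the inner product of $L^2(f)$ and $\Pi$ for the projection onto its closed convex cone of nondecreasing functions. The *antitonic information* is

$$I^*=\langle\Pi\ell,\Pi\ell\rangle=\langle\Pi\ell,\ell\rangle .$$

Since $\langle \mathrm{id},\Pi\ell\rangle\ge\langle \mathrm{id},\ell\rangle=1$, we have $I^*\ge\sigma^{-2}$, with equality for normal errors. The number $I^*$ equals the Fisher information for log-concave $f$, and is strictly smaller than it for Student errors.

A *rule* is a sequence of statistics $\hat t=\hat t_n(X_1,\dots,X_n)\in[0,\infty]$. It is *monotone* if it is nonincreasing in each of $X_{k_0+1},\dots,X_n$. It is *sequential* if $\{\hat t\le k/n\}$ is determined by $X_1,\dots,X_k$ for each $k\le n$. It has *delay* $D_n$ if the step functions $\mathsf s_k(t)=\Delta\mathbf 1\{t\ge k/n\}$ satisfy

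$$\min_{k_0<k\le n-D_n}\mathbb P_{\mathsf s_k}\big(\hat t\le (k+D_n)/n\big)\to1 . \tag{2.2}$$

We consider integers $D_n$ with

$$D_n/\log n\to\infty,\qquad \log D_n/\log n\to\gamma\in[0,1). \tag{2.3}$$

We now describe a monotone rule that is optimal up to a factor arbitrarily close to one. Fix $\eta\in(0,1)$. By truncating, centering and scaling $\Pi\ell$ we obtain a bounded nondecreasing function $\phi$ with

$$\mathbb E\phi(\epsilon_1)=0,\qquad \mathbb E\phi^2(\epsilon_1)=1,\qquad J:=\langle\phi,\ell\rangle\ge\sqrt{(1-\eta)I^*}. \tag{2.4}$$

Put $\delta_n=\sqrt{\log n/n}$ and $\xi_i=X_i-\hat\mu_0-\Delta+\delta_n$. For weights $w\in[0,\infty)^n$ with Euclidean norm $\|w\|$, let

$$T_w=\Big\{y\in\mathbb R^n:\ \sum_i w_i\phi(y_i)\ge-\|w\|(\log n)^{1/4}\Big\}.$$

This set does not change when $w$ is multiplied by a positive number. With $b=\lceil\eta D_n\rceil$ and $m=D_n-b$, define

$$\hat t_1=\frac1n\min\Big\{k\in b\mathbb N:\ k_0+m\le k\le n,\ \ \xi\in T_{\mathbf 1_{(k-m,k]}}\Big\}.$$

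Throughout, $\min\emptyset=\infty$.

**Theorem 2.2.** *Assume (A1), (A2) and (2.3), and suppose that $a:=1-\gamma-\gamma/(2\kappa)>0$. Put*

$$\psi_n=\sqrt{\frac{2a\log n}{I^*D_n}},\qquad x_n(u)=\Big(\frac{u\psi_n}{c_\kappa}\Big)^{1/\kappa}.$$

*(a) Every monotone sequential rule $\hat t$ with delay $D_n$ satisfies*

$$\mathbb P_\mu\big(\hat t\le t^*-x_n(u)\big)\to1\qquad\text{for every }0<u<1 .$$

*(b) The rule $\hat t_1$ is monotone and sequential, has delay $D_n$, and satisfies*

$$\mathbb P_\mu\big(\hat t_1\ge t^*-x_n(u)\big)\to1\qquad\text{for every }u>1/(1-\eta).$$

Thus a monotone rule is forced to raise the alarm once the gap has fallen to $\psi_n$, even if it was designed for the given $\mu$. The rule $\hat t_1$ waits almost that long, without using $\kappa$ or $c_\kappa$.

**Remark 2.3.**

(1) With $\sigma$ known, the upward part of the estimator of Bastian and Dette (2025) is monotone and sequential, and has delay $c_n$. Its bound in (1.2) is therefore within a factor $(\log n)^{1/(2\kappa)}$ of the monotone optimum.

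(2) A monotone sequential rule with delay $O(\log n)$ is *inconsistent* at every $\mu$ satisfying (A2). Otherwise $\mathbb P_\mu(\hat t>t^*-y_n)\to1$ for some $y_n\to0$ with $y_n\ge1/\log n$. The rule also has delay $\lceil y_n^{-\kappa}\log n\rceil$. For this delay $x_n(1/2)\asymp\sqrt{y_n}$, which contradicts part (a).

(3) Part (a) remains true for errors $\epsilon_i+\zeta_i$, where $(\zeta_i)$ is any process independent of $(\epsilon_i)$. Indeed, Lemma 5.1 below is uniform in the mean and can be applied conditionally on $(\zeta_i)$. The same holds for Theorem 3.1(a). The lower bounds on the rates thus cover all stationary Gaussian errors with spectral density bounded away from zero. We claim exact constants only for independent errors.

(4) It matters that (2.2) concerns jumps which land at the threshold, as allowed by condition (3.4) of Bastian and Dette (2025). We assert no conflict for rules that only need to report jumps overshooting it by a fixed amount.

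## 3 Monotone estimation in retrospect

Access to the whole sample does not remove the loss when the mean may return below the threshold. For $\beta,L>0$ consider the peaks

$$\mathsf p_s(t)=(\Delta-L|t-s|^\beta)_+\,\mathbf 1\{t>t_0\},\qquad s\in(t_0,1),$$

for which $t^*=s$. A rule has *tolerance* $e_n\ge0$ if

$$\inf_{s\in S}\mathbb P_{\mathsf p_s}(\hat t\le s+e_n)\to1\qquad\text{for every compact }S\subset(t_0,1). \tag{3.1}$$

A nearly optimal monotone rule reports the first location at which such a peak cannot be refuted on any scale. Let

$$\bar\psi_n=\Big(\frac{(\beta+1)L^{1/\beta}\log n}{2\beta^2I^*n}\Big)^{\beta/(2\beta+1)},\qquad h_n=(\bar\psi_n/L)^{1/\beta},\qquad R=\lceil(\log n)^{1/4}\rceil .$$

Let $\mathcal S$ consist of the multiples of $h_n/R$ in $(t_0+h_n,1-h_n)$. The discretization error

$$\delta_n'=L\sup\big\{\big||y+y'|^\beta-|y|^\beta\big|:\ |y|\le h_n,\ |y'|\le h_n/R\big\}$$

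is $o(\bar\psi_n)$. For $s\in\mathcal S$ and $j=1,\dots,R$ define

$$\xi^s_i=\xi_i+L|i/n-s|^\beta+\delta_n',\qquad w^{s,j}_i=\big(j\bar\psi_n/R-L|i/n-s|^\beta\big)_+,$$

and set

$$\hat t_2=\min\big\{s\in\mathcal S:\ \xi^s\in T_{w^{s,j}}\text{ for all }j=1,\dots,R\big\}.$$

**Theorem 3.1.** *Assume (A1) and (A2) with $\kappa>\beta$, and suppose that $g(t)\le L'|t-t^*|^\beta$ on $(t_0,1]$ for some $L'<L$. Put*

$$\psi_n=\Big(1-\frac\beta\kappa\Big)^{\beta/(2\beta+1)}\bar\psi_n,\qquad x_n(u)=\Big(\frac{u\psi_n}{c_\kappa}\Big)^{1/\kappa}.$$

*(a) Every monotone rule $\hat t$ with tolerance $e_n$ satisfies*

$$\mathbb P_\mu\big(\hat t\le t^*-x_n(u)+e_n\big)\to1\qquad\text{for every }0<u<1 .$$

*(b) The rule $\hat t_2$ is monotone, has tolerance $0$, and satisfies*

$$\mathbb P_\mu\big(\hat t_2\ge t^*-x_n(u)\big)\to1\qquad\text{for every }u>1/(1-\eta).$$

For $\beta=1$, the additional condition on $g$ holds whenever $\mu$ is Lipschitz on $(t_0,1]$ with a constant below $L$.

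**Remark 3.2.**

(1) The loss occurs even in parametric models. Suppose that the errors are normal, and that $\mu$ is either a triangular peak or a wider parabolic peak, of known shapes and unknown location. By part (a), no monotone rule has a uniform error bound below

$$\frac{1-o(1)}{2\sqrt{c_2}}\Big(\frac{L\sigma^2\log n}{2n}\Big)^{1/6}$$

with probability tending to one. The rule of the next section attains $n^{-1/3}$ and $n^{-1/5}$, respectively, without knowing either shape.

(2) The functions $(\Delta-L(t-s))_+\mathbf 1\{t\ge s\}$ are jumps in the sense of Bastian and Dette (2025), and they lie below the triangular peaks. A monotone rule that dates these jumps with error $o(n^{-1/(3\kappa)})$, locally uniformly in $s$, is therefore subject to part (a) with $\beta=1$. For $\kappa>1$ its error is at least of order $(\log n/n)^{1/(3\kappa)}$. Up to logarithms, this is (1.2) at the largest $c_n$ admitted in their Theorem 3.2.

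## 4 Estimation without monotonicity

We now drop (A1) and (A2) and require only the following.

(A3) There is a constant $C$ such that $\mathbb E\max_{l\le m}\big(\sum_{i=j+1}^{j+l}\epsilon_i\big)^2\le Cm$ for all $j$ and $m$.

This holds under (A1) by Doob's inequality, and for many weakly dependent processes (Wu, 2007).

For $\kappa\ge0$ and $K\ge1$, let $\mathcal F_\kappa(K)$ be the class of mean functions with total variation at most $K\Delta$ on $[0,t_0]$, with $t^*\in(t_0,1-1/K]$, and with

$$K^{-1}x^\kappa\le g(t^*-x)/\Delta\le Kx^\kappa,\qquad 0<x\le1. \tag{4.1}$$

In the jump case $\kappa=0$ we also require $g(t^*+y)\le K\Delta y$ for $0\le y\le1/K$. For $\kappa>0$ nothing is assumed after $t^*$. Every function satisfying (A2) belongs to some $\mathcal F_\kappa(K)$.

The idea is to look for the first point at which the gap is small *relative to its earlier values*. Put $G_i=1-(X_i-\hat\mu_0)/\Delta$ for $k_0<i\le n$ and $G_i=1$ for all integers $i\le k_0$. Define

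$$\hat g_j^k=\frac1{k-j}\sum_{i=j+1}^kG_i,\qquad \mathcal C=\{1,2,4,\dots,2^{\lceil\log_2n\rceil}\}.$$

A scale $c\in\mathcal C$ *confirms* $k\in\{k_0,\dots,n\}$ if $Z:=\sqrt c\,\hat g_{k-c}^k\ge1$ and

$$\min\big(\hat g_{k-m}^k,\ \hat g_k^{k+m}\big)\le\frac{\hat g_{k-c}^k}{\log(eZ)},\qquad\text{where }m=\lceil c/\sqrt Z\rceil. \tag{4.2}$$

The second entry of the minimum is omitted if $k+m>n$. Let $W(k)$ be the smallest $c\in\mathcal C$ such that all scales $c'\ge c$ in $\mathcal C$ confirm $k$, and set

$$\hat t_3=\frac1n\min_{k}\big(k+W(k)\big).$$

This rule needs no minimal window and no variance estimate. It is not monotone, because increasing earlier observations can withdraw a confirmation.

**Theorem 4.1.** *Assume (A3). For every $\kappa\ge0$ and $K\ge1$, uniformly on $\mathcal F_\kappa(K)$,*

$$\hat t_3=t^*+O_{\mathbb P}\big(n^{-1/(2\kappa+1)}\big).$$

*For independent normal errors and sufficiently large $K$, no rule attains a faster rate uniformly on $\mathcal F_\kappa(K)$.*

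For a real-time version, let $\hat t_3'$ be defined like $\hat t_3$, with the second entry in (4.2) always omitted. Put $\rho_n=\max\{(\log n/D_n)^{1/5},1/\log n\}$ and

$$\hat t_3''=\frac1n\min\Big\{k_0<k\le n:\ \hat g_{k-D_n}^k\le\rho_n^2,\ \ \hat g_{k-2D_n}^{k-D_n}\ge\rho_n\Big\},\qquad \hat t_4=\min(\hat t_3',\hat t_3'').$$

We assume that

$$\max_{0<k-j\le D_n}\Big|\sum_{i=j+1}^k\epsilon_i\Big|=O_{\mathbb P}\big(\sqrt{D_n\log n}\big). \tag{4.3}$$

This holds for independent normal errors. It also holds with $D_n=c_n$ under the strong approximation assumed by Bastian and Dette (2025).

**Theorem 4.2.** *Assume (A3), (2.3) and (4.3). The rule $\hat t_4$ is sequential and has delay $D_n$. Moreover, for every $K\ge 1$:*

*(a) $\mathbb P(|\hat t_4-t^*|\le D_n/n)\to1$ uniformly on $\mathcal F_0(K)$;*

*(b) $\hat t_4=t^*+O_{\mathbb P}(n^{-1/(2\kappa+1)})$ uniformly on $\mathcal F_\kappa(K)$, for every $\kappa>0$.*

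**Remark 4.3.**

(1) For deviations in both directions, replace $\hat g_j^k$ by $\min(\hat g_j^k,2-\hat g_j^k)$, the smaller of the upward and downward statistics. Impose the lower bound in (4.1) on both gaps and the upper bounds on one of them. The proofs are unchanged.

(2) Non-monotone rules give something up. For normal errors $\Pi\Lambda_v=\Lambda_v$, so Lemma 5.1 holds for all events. Hence $\hat t_4$ overlooks most excursions to the threshold of length $D_n$ that occur about $x_n(1/2)$ before a gradual change, with $x_n$ as in Theorem 2.2. It reports the same excursions when they start from the benchmark level.

## 5 Proofs

We identify a mean function with the vector of its values at $i/n$. A Borel set is called *increasing* if its indicator is nondecreasing in the coordinates $k_0+1,\dots,n$. Condition (2.1) implies

$$\inf_{t\le t^*-x}g(t)\sim c_\kappa x^\kappa\sim\sup_{t^*-x\le t<t^*}g(t)\qquad(x\downarrow0). \tag{5.1}$$

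### 5.1 Proof of Theorems 2.2 and 3.1

We use two auxiliary results, which are proved in Section 5.1.1.

**Lemma 5.1.** *Assume (A1). Let $N=N_n\to\infty$, and let $v_1,\dots,v_N\in[0,\infty)^n$ have disjoint supports in $\{k_0+1,\dots,n\}$. Suppose that*

$$\max_j\|v_j\|_\infty\to0,\qquad \limsup_{n\to\infty}\ \max_j\frac{I^*\|v_j\|^2}{2\log N}<1 .$$

*Then, uniformly in $\theta\in\mathbb R^n$ and in increasing sets $A$,*

$$\mathbb P_\theta(A)\ge\frac1N\sum_{j=1}^N\mathbb P_{\theta+v_j}(A)-o(1).$$

**Lemma 5.2.** *Assume (A1) and (2.4), and write $\epsilon=(\epsilon_1,\dots,\epsilon_n)$.*

*(a) For every $w\in[0,\infty)^n$, $\mathbb P(\epsilon\in T_w)\ge1-(\log n)^{-1/2}$.*

*(b) If $\|w\|_\infty\to0$ and $\|w\|^2\asymp\log n$, then for every fixed $U>0$*

$$\mathbb P(\epsilon-Uw\in T_w)\le\exp\big\{-(1+o(1))U^2J^2\|w\|^2/2\big\}.$$

**Proof of Theorem 2.2(a).** Fix $u<u_1<1$. Since $nx_n(u)/D_n=n^{a+o(1)}$, the interval $[n(t^*-x_n(u_1)),\,n(t^*-x_n(u))]$ contains $N=n^{a+o(1)}$ disjoint blocks $\{k_j,\dots,k_j+D_n\}$. Let $v_j$ equal $g(i/n)$ on the $j$th block and zero elsewhere. By (5.1), uniformly in $j$, we have $\|v_j\|_\infty\to0$ and

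$$\|v_j\|^2\le(1+o(1))u_1^2D_n\psi_n^2=(1+o(1))\,u_1^2\,\frac{2\log N}{I^*}.$$

The vector $\mu+v_j$ vanishes up to $k_0$, is nonnegative, and equals $\Delta$ on the $j$th block. It therefore dominates $\mathsf s_{k_j}$ up to index $k_j+D_n$. As $\hat t$ is monotone and sequential, the increasing set $A=\{\hat t\le t^*-x_n(u)\}$ satisfies

$$\mathbb P_{\mu+v_j}(A)\ge\mathbb P_{\mu+v_j}\big(n\hat t\le k_j+D_n\big)\ge\mathbb P_{\mathsf s_{k_j}}\big(n\hat t\le k_j+D_n\big).$$

By (2.2) the right side tends to one uniformly in $j$. Lemma 5.1 gives $\mathbb P_\mu(A)\to1$. ∎

**Proof of Theorem 3.1(a).** In this setting put $a=(1-\beta/\kappa)/(2\beta+1)$, so that $x_n(u)/h_n=n^{a+o(1)}$. We have $nh_n\to\infty$ and

$$\int_{-1}^1(1-|y|^\beta)^2dy=\frac{4\beta^2}{(\beta+1)(2\beta+1)}.$$

A Riemann approximation therefore shows that, for $0<U\le1$ and any $q_n\le\bar\psi_n$ with $q_n\sim U\psi_n$,

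$$\sum_i\big(q_n-L|i/n-s|^\beta\big)_+^2\sim U^{2+1/\beta}\,\frac{2a\log n}{I^*} \tag{5.2}$$

uniformly in $s\in(t_0+h_n,1-h_n)$.

Fix $u<u_1<u_2<u_3<1$. Choose $N=n^{a+o(1)}$ points $s_j\in[t^*-x_n(u_1),t^*-x_n(u)]$ with spacing $2h_n$. We claim that for large $n$ and all $j$,

$$g(t)\le\max\big(u_3\psi_n,\ L|t-s_j|^\beta\big),\qquad t\in(t_0,1]. \tag{5.3}$$

Write $y=t^*-t$ and $\lambda=1-(u_1/u_2)^{1/\kappa}$. Since $\kappa>\beta$, there is a fixed $y_0>0$ with $g(t^*-y)\le L(\lambda y)^\beta$ for $0<y\le y_0$. There are four cases.

- If $y\le0$, then $g(t)\le L'|y|^\beta\le L|t-s_j|^\beta$.
- If $0<y\le x_n(u_2)$, then $g(t)\le u_3\psi_n$ by (5.1).
- If $x_n(u_2)<y\le y_0$, then $|t-s_j|\ge y-x_n(u_1)\ge\lambda y$, and the choice of $y_0$ applies.
- If $y>y_0$, then $|t-s_j|\ge(1-o(1))y$, so $g(t)\le L'y^\beta\le L|t-s_j|^\beta$.

This proves (5.3).

Let $v_{j,i}=(u_3\psi_n-L|i/n-s_j|^\beta)_+$. These vectors have disjoint supports, and by (5.2) they satisfy the conditions of Lemma 5.1. By (5.3) and $\mu\ge0$ we have $\mu+v_j\ge\mathsf p_{s_j}$, with equality up to index $k_0$. For the increasing set $A=\{\hat t\le t^*-x_n(u)+e_n\}$, condition (3.1) yields

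$$\mathbb P_{\mu+v_j}(A)\ge\mathbb P_{\mathsf p_{s_j}}(\hat t\le s_j+e_n)\to1$$

uniformly in $j$. Lemma 5.1 completes the proof. ∎

**Proof of Theorems 2.2(b) and 3.1(b).** Both rules are monotone because $\phi$ is nondecreasing and the weights are nonnegative. The rule $\hat t_1$ is sequential by construction. All mean functions involved vanish on $[0,t_0]$, so the event $\Omega_n=\{|\hat\mu_0|\le\delta_n\}$ has probability tending to one. On $\Omega_n$,

$$\epsilon_i-g(i/n)\le\xi_i\le\epsilon_i-g(i/n)+2\delta_n,\qquad i>k_0. \tag{5.4}$$

In both settings $\delta_n=o(\psi_n)$.

*Delay.* Under $\mathsf s_k$, choose a multiple $k'$ of $b$ in $(k+m,k+D_n]$. On $\Omega_n$ we have $\xi_i\ge\epsilon_i$ for $k'-m<i\le k'$. Lemma 5.2(a) gives (2.2).

*Tolerance.* Under $\mathsf p_{s'}$, let $s$ be the largest point of $\mathcal S$ not exceeding $s'$. For $s'$ in a compact subset of $(t_0,1)$ and large $n$, we have $s'-s\le h_n/R$. On $\Omega_n$, the definition of $\delta_n'$ gives $\xi_i^s\ge\epsilon_i$ whenever $|i/n-s|\le h_n$. By Lemma 5.2(a),

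$$\mathbb P_{\mathsf p_{s'}}(\hat t_2>s')\le R(\log n)^{-1/2}+\mathbb P(\Omega_n^c)\to0 .$$

*No early report.* Fix $U>U_1>1$ and consider a candidate date before $t^*-x_n(U)$.

For $\hat t_1$, let $w$ be $\psi_n$ times the indicator of the candidate's window. By (5.1) and (5.4), on $\Omega_n$ and for large $n$, we have $\xi\le\epsilon-U_1w$ on the support of $w$.

For $\hat t_2$, let $w=w^{s,j}$ with $j=\lceil R\psi_n/\bar\psi_n\rceil$, so that $j\bar\psi_n/R\sim\psi_n$. Since $h_n=o(x_n(U))$, (5.1) gives $g\ge(U-o(1))\psi_n$ on the support of $w$. There, on $\Omega_n$,

$$\xi_i^s\le\epsilon_i-w_i-(U-1-o(1))\psi_n\le\epsilon_i-U_1w_i .$$

In the first case $\|w\|^2\sim(1-\eta)2a\log n/I^*$. In the second, $\|w\|^2\sim2a\log n/I^*$ by (5.2). Apply Lemma 5.2(b) and (2.4), and let $U_1\uparrow U$. Uniformly over such candidates, the probability that $\Omega_n$ occurs and the candidate passes its test is at most

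$$n^{-(1-\eta)^2U^2a+o(1)}.$$

Now let $u>1/(1-\eta)$, and choose $U>u$ with $(1-\eta)^2U^2a>1$. There are at most $n^{a+o(1)}$ candidates in $[t^*-x_n(U),t^*]$ and at most $n$ in total. The probability of a report before $t^*-x_n(u)$ is thus at most

$$n^{a-(1-\eta)^2u^2a+o(1)}+n^{1-(1-\eta)^2U^2a+o(1)}+\mathbb P(\Omega_n^c)\to0. \qquad ∎$$

#### 5.1.1 Proof of Lemmas 5.1 and 5.2

**Proof of Lemma 5.1.** For small $v\ge0$ let $\Lambda_v^*=\Pi\Lambda_v$. This function is nonnegative, since otherwise its positive part would be a nondecreasing function closer to $\Lambda_v$. The characterization of projections onto convex cones gives

$$\langle\Lambda_v^*,\varphi\rangle\ge\langle\Lambda_v,\varphi\rangle\qquad\text{for all nondecreasing }\varphi\in L^2(f).$$

Taking $\varphi=\pm1$ shows that $\Lambda_v^*f$ is a probability density. Taking indicators of half-lines shows that it is stochastically larger than the law of $\epsilon_1+v$.

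The cone is invariant under positive scaling and addition of constants, and $\Pi$ is a contraction. Hence, as $v\downarrow0$,

$$H_v:=\frac{\Lambda_v^*-1}{v}=\Pi\Big(\frac{\Lambda_v-1}{v}\Big)\to\Pi\ell\qquad\text{in }L^2(f).$$

For $1<p\le2$, the function $\chi(y)=\{(1+y)^p-1-py\}/y^2$ is bounded and continuous on $[-1,\infty)$, with $\chi(0)=p(p-1)/2$. Since $\langle H_v,1\rangle=0$,

$$\int(\Lambda_v^*)^pf=1+v^2\int H_v^2\,\chi(vH_v)f=1+(1+o(1))\frac{p(p-1)}2I^*v^2. \tag{5.5}$$

Let $V_j=\prod_i\Lambda^*_{v_{j,i}}(X_i-\theta_i)$. The measure $V_j\,d\mathbb P_\theta$ is a product measure. Its marginals stochastically dominate those of $\mathbb P_{\theta+v_j}$ and agree with them for $i\le k_0$. Coordinatewise quantile coupling gives $\mathbb P_{\theta+v_j}(A)\le\mathbb E_\theta[V_j\mathbf 1_A]$. With $\bar V=N^{-1}\sum_jV_j$ we obtain

$$\frac1N\sum_j\mathbb P_{\theta+v_j}(A)-\mathbb P_\theta(A)\le\mathbb E_\theta|\bar V-1|,$$

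and the right side depends on neither $\theta$ nor $A$.

Choose $\alpha<1$ larger than the limit superior in the lemma, and $p\in(1,2]$ with $p\alpha<1$. By (5.5), $\mathbb E_\theta V_j^p\le N^{p(p-1)\alpha}$ for large $n$. The $V_j$ are independent with mean one. The inequality of von Bahr and Esseen (1965) states that $\mathbb E|\sum Y_j|^p\le2\sum\mathbb E|Y_j|^p$ for independent centered $Y_j$ and $1\le p\le2$. It gives

$$\mathbb E_\theta|\bar V-1|^p\le2N^{1-p}\big(1+N^{p(p-1)\alpha}\big)\to0. \qquad ∎$$

**Proof of Lemma 5.2.** Part (a) is Chebyshev's inequality. For (b), assumption (A1) gives, as $v\to0$,

$$\mathbb E\phi(\epsilon_1+v)=\langle\phi,\Lambda_v\rangle=(1+o(1))Jv,\qquad \mathbb E\phi^2(\epsilon_1+v)=\langle\phi^2,\Lambda_v\rangle\to1 .$$

Hence $\sum_iw_i\phi(\epsilon_i-Uw_i)$ has mean $-(1+o(1))UJ\|w\|^2$ and variance $V=(1+o(1))\|w\|^2$. Its centered summands are bounded by $B=2\|\phi\|_\infty\|w\|_\infty=o(1)$. Because $\|w\|(\log n)^{1/4}=o(\|w\|^2)$, the event in question requires an upward deviation of size $d=(1+o(1))UJ\|w\|^2$. Bernstein's inequality bounds its probability by $\exp\{-d^2/(2V+2Bd/3)\}$, which is the assertion. ∎

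### 5.2 Proof of Theorems 4.1 and 4.2

By rescaling we take $\Delta=1$. The constants in $\lesssim$ and $\asymp$ depend only on $\kappa$, $K$, $t_0$ and the rescaled constant in (A3). Since $g=1$ to the left of $t_0$, (4.1) gives $g(t^*-x)\asymp x^\kappa$ for $0<x\le4$. Bounded variation and (A3) give $\mathbb E(\hat\mu_0-\mu_0^{t_0})^2\lesssim1/n$. Let $k^*=\lceil nt^*\rceil-1$ and $r_n=n^{-1/(2\kappa+1)}$.

**Proof of Theorem 4.1.** *Upper bound.* For $c\in\mathcal C$ put

$$\omega_c=(c/n)^\kappa,\qquad z_c=\sqrt c\,\omega_c=\Big(\frac{c}{nr_n}\Big)^{\kappa+1/2},\qquad M_c=\frac1{\sqrt c}\max\Big|\sum_{i=j+1}^k\big(G_i-g(i/n)\big)\Big|,$$

where the maximum is over $k^*-2c\le j<k\le\min(k^*+c,n)$. By (A3) and $c\le2n$ we have $\mathbb EM_c^2\lesssim1$. Call $c$ *good* if $z_c\ge z_0$ and $M_c\le z_c^{1/4}$, where $z_0$ is a sufficiently large constant.

Let $c$ be good and $k^*-c\le k\le k^*$. All design points of the window $(k-c,k]$ lie before $t^*$ and within distance $2c/n$ of it. At least half of them have distance at least $c/(2n)$. The average of $g$ over this window is therefore $\asymp\omega_c$, while the stochastic error is at most $M_c/\sqrt c\le z_c^{-3/4}\omega_c$. Using also $z_c\lesssim\sqrt c$, we obtain

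$$\hat g_{k-c}^k\asymp\omega_c,\qquad Z\asymp z_c,\qquad m\asymp cz_c^{-1/2}.$$

Thus the right side of (4.2) is $\asymp\omega_c/\log z_c$. The stochastic error of each short window is at most $M_c\sqrt c/m\lesssim z_c^{-1/4}\omega_c$. This has two consequences.

(I) *The scale $c$ confirms $k^*$.* If $\kappa>0$, the average of $g$ over $(k^*-m,k^*]$ is $\lesssim(m/n)^\kappa\lesssim z_c^{-\kappa/2}\omega_c$. If $\kappa=0$, then $m/n\lesssim z_c^{-1/2}$, so $m/n\le1/K$. The window $(k^*,k^*+m]$ is then available, and the average of $g$ over it is at most $Km/n\lesssim z_c^{-1/2}\omega_c$. In both cases (4.2) holds for large $z_0$.

(II) *The scale $c$ confirms no $k$ with $c/2<k^*-k\le c$.* Since $m\le c/4$, both short windows lie at least $c/(4n)$ before $t^*$. The left side of (4.2) is then $\gtrsim\omega_c$, so (4.2) fails for large $z_0$. For these $k$ we get $W(k)>c$, and hence $k+W(k)>k^*$.

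Suppose that all scales $c\ge c_1$ are good, where $c_1\in\mathcal C$. By (I), $n\hat t_3\le k^*+c_1$. By (II), every $k<k^*-c_1/2$ has $k+W(k)>k^*$, so $n\hat t_3\ge k^*+1-c_1/2$. Consequently $|\hat t_3-t^*|\le c_1/n$.

Let $u$ be large and $ur_n\le1$, and let $c_1$ be the largest scale not exceeding $unr_n$. Then $z_{c_1}\ge(u/2)^{1/2}\ge z_0$. Markov's inequality and the geometric growth of $z_c$ give

$$\mathbb P(|\hat t_3-t^*|>ur_n)\le\sum_{c\ge c_1}\mathbb P(M_c>z_c^{1/4})\lesssim\sum_{c\ge c_1}z_c^{-1/2}\lesssim u^{-1/4}.$$

*Lower bound.* Let $s=(1+t_0)/2$, and read $y_+^0$ as $\mathbf 1\{y>0\}$. Consider two means that vanish on $[0,t_0]$ and have the gaps

$$g_0(t)=(s-t)_+^\kappa,\qquad g_1(t)=\min\big\{g_0(t),\,2^\kappa(s-r_n-t)_+^\kappa\big\}$$

on $(t_0,1]$. For large $K$ and $n$ both belong to $\mathcal F_\kappa(K)$, and their values of $t^*$ differ by $r_n$. They differ at no more than $3nr_n$ design points, and by at most $(2r_n)^\kappa$. For normal errors their Kullback–Leibler divergence is therefore bounded by a constant $C'$. The two-point bound (Tsybakov, 2009, Theorem 2.2) shows that every rule errs by at least $r_n/2$ with probability at least $e^{-C'}/4$ under one of them. ∎

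**Proof of Theorem 4.2.** Both $\hat t_3'$ and $\hat t_3''$ are sequential by construction. Step (II) applies to $\hat t_3'$ for every $\kappa\ge0$, and step (I) applies to it for $\kappa>0$. Hence $\hat t_3'=t^*+O_{\mathbb P}(r_n)$ for $\kappa>0$, and $\hat t_3'\ge t^*-O_{\mathbb P}(1/n)$ for $\kappa=0$.

By (4.3), the stochastic errors of all windows used by $\hat t_3''$ are uniformly $O_{\mathbb P}(\sqrt{\log n/D_n})=o_{\mathbb P}(\rho_n^2)$. We work on the event that they are at most $\rho_n^2/2$.

Suppose that $\hat t_3''=k/n$ with $k\le k^*$, and let $x=t^*-k/n$. The two defining inequalities give

$$x^\kappa\lesssim\rho_n^2,\qquad (x+2D_n/n)^\kappa\gtrsim\rho_n .$$

For $\kappa=0$ the first is impossible for large $n$, because $\rho_n\to0$. For $\kappa>0$ the two are incompatible for large $n$, because $(D_n/n)^\kappa=o(\rho_n)$. Thus $\hat t_3''\ge t^*$, which proves (b).

For $\mu\in\mathcal F_0(K)$ and large $n$,

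$$\hat g_{k^*}^{k^*+D_n}\le KD_n/n+\rho_n^2/2\le\rho_n^2,\qquad \hat g_{k^*-D_n}^{k^*}\ge K^{-1}-\rho_n^2/2\ge\rho_n .$$

Hence $n\hat t_3''\le k^*+D_n$. Together with the lower bounds above and $D_n\to\infty$, this proves (a). The same two inequalities hold, with $K=1$, for every step function in (2.2). So $\hat t_4$ has delay $D_n$. ∎
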